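# Random transport subspaces and the smoothed complexity of Wasserstein DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a convex loss over a 2-Wasserstein ball is NP-hard at every positive radius. We determine the oracle complexity of this problem when the nominal observations carry Gaussian noise of size $\tau$. In dimension $d$ and at radius $\varepsilon$, it is governed by $\kappa=(L/\sigma)\,\varepsilon\sqrt d/\tau$, where $L$ is the Lipschitz constant and $\sigma$ the root-mean-square gradient. A search along one common random subspace, of dimension $O(\kappa)$ up to logarithmic terms, solves the nonconcave dual subproblems globally. It yields robust values and decisions to any accuracy with $e^{O(\kappa)}$ times polynomial work and needs no curvature bound. For $\kappa\le d$, every subgradient-oracle method needs $e^{\Omega(\kappa)}$ calls. We also show that a random subspace with repriced transport reproduces the full robust value, with a sharp finite-radius error bound.

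**Keywords:** Distributionally robust optimization, Wasserstein distance, random subspace, smoothed analysis, oracle complexity, Wills functional

## 1. Introduction

The robust value of a decision $x$ with loss $\ell_x:\mathbb R^d\to\mathbb R$ is

$$\Phi_\varepsilon(x)=\sup\{\mathbb E_Q\ell_x:\ W_2(Q,Q_0)\le\varepsilon\},\tag{1}$$

where $Q_0$ is a nominal law with finite second moment and transport is measured in the Euclidean norm. Suppose that $\ell_x$ is convex in the uncertain parameter, as are recourse costs with uncertain right-hand sides. The dual of (1) then contains a nonconcave maximization in $d$ variables for each observation. Betz, Daßer and Roesel [1] propose to let all decisions share a few transport directions. Their guarantees hold up to a remainder of order $M_x\varepsilon^2$, where $M_x$ bounds the curvature globally. They leave open whether such a reduction can save computation when the full dual is intractable.

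This letter shows that a few shared directions do save computation, and determines how much. We treat all convex $L$-Lipschitz losses and replace the curvature assumption by Gaussian noise of size $\tau$ in otherwise arbitrary observations. Our common object is a random subspace of $\mathbb R^d$, in which each observation has its own coefficients. We first show that lowering the price of transport in this subspace recovers the full robust value up to an explicit error. The main result removes that error by recentering the search at gradients already found. If $\sigma$ denotes the root-mean-square gradient under $Q_0$, then (1) can be evaluated to any accuracy with work

$$e^{O(\kappa)}\cdot\text{polynomial},\qquad \kappa=\frac L\sigma\cdot\frac{\varepsilon\sqrt d}{\tau}.$$

The same bound holds for minimizing (1) over a convex decision set when $Q_0$ is a Gaussian mixture. For bounded $L/\sigma$, this gives a fully polynomial randomized approximation scheme up to radius $O(\tau\log d/\sqrt d)$. It gives subexponential work at every radius $o(\tau\sqrt d)$. A matching oracle lower bound shows that neither range can be enlarged.

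Known efficient methods need more structure. They cover maxima of explicitly listed concave pieces [2, 3], or smooth losses whose curvature is dominated by the dual multiplier [4]. Two-stage linear problems have exact copositive reformulations [5], which are intractable in general. Zhu, Wu and Xie [6] study shared subspaces with observation-dependent coefficients at the original transport price. Their restriction is lossless when it contains the worst-case responses, and their algorithm uses a curvature correction. Density assumptions give first-order expansions for piecewise smooth losses in [7]. To our knowledge, no earlier result gives a polynomial or subexponential scheme for general convex losses at a fixed radius and arbitrary accuracy.

Our noise model is that of smoothed analysis [8], which has been applied to discrete optimization [9] and to low-rank quasi-concave minimization [10]. We assume no low-rank structure. Random subspaces for global optimization are studied in [11], and recentering a sketch goes back to iterative sketching of convex problems [12]. That convex Lipschitz functions have small curvature on average is exploited in [13]. Section 3 uses the Gaussian comparison of Chevet and Gordon [14], and Section 4 uses the Wills functional [15, 16, 17]. The main new estimate bounds this functional for the set of all near-optimal transports.

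## 2. Dual scores and a hard atom

This section fixes the model and recalls the dual problem. It also shows why a small radius alone does not make the problem easy. We omit the decision index when only one loss is involved.

**Definition 1** (Losses, noise and work)**.** A loss $\ell:\mathbb R^d\to\mathbb R$ is convex, and its subgradients lie in a compact convex set $K$. We are given bounds

$$L\ge\max_{p\in K}\|p\|,\qquad w\ge w(K):=\mathbb E\max_{p\in K}\xi^\top p,\quad \xi\sim N(0,I_d).$$

The Gaussian width $w(K)$ never exceeds $L\sqrt d$. An oracle call at $y$ returns $\ell(y)$ and a subgradient $\nabla\ell(y)$ from a fixed Borel selection. Put $\sigma^2=\mathbb E_{Q_0}\|\nabla\ell\|^2$. A random vector, or its law, is *$\tau$-smoothed* if it has the form $Z_0+\tau\xi$ with $\xi$ independent of $Z_0$. *Work* counts oracle calls, real arithmetic operations and scalar random draws.

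Throughout, $\varepsilon,\tau>0$, and $C$ denotes absolute constants. Strong duality [18] gives

$$\Phi_\varepsilon=\inf_{t>0}F(t),\qquad F(t)=\frac{\varepsilon^2}{2t}+\mathbb E_{Q_0}u_t,\qquad u_t(z)=\sup_v\Big\{\ell(z+v)-\frac{\|v\|^2}{2t}\Big\}.\tag{2}$$

We call the last supremum the inner problem. The next proposition collects its elementary properties, with $\ell^*$ denoting the convex conjugate.

**Proposition 2** (Inner problem and multiplier range)**.** *For $t>0$,*

$$u_t(z)=\max_{p\in K}\{p^\top z-\ell^*(p)+\tfrac t2\|p\|^2\}.\tag{3}$$

*Hence $u_t$ is convex with subgradients in $K$, and $0\le u_t-\ell\le tL^2/2$. Let $0\le\sigma_0\le\sigma$ and $0<\eta\le\varepsilon L$, and put*

$$\bar t=\min\{\varepsilon/\sigma_0,\ \varepsilon^2/\eta\},\qquad I=[\varepsilon/L,\ \bar t\,],\tag{4}$$

*with $\varepsilon/0=\infty$. Then $F$ is $L^2/2$-Lipschitz on $I$, and $\Phi_\varepsilon\le\min_IF\le\Phi_\varepsilon+\eta/2$.*

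*Proof.* Insert $\ell(y)=\max_{p\in K}\{p^\top y-\ell^*(p)\}$ in (2) and maximize over $v$, which gives $v=tp$. This proves (3) and its consequences.

The map $t\mapsto u_t(z)$ is convex, with $u_0=\ell$ and $u_t\ge\ell+t\|\nabla\ell\|^2/2$. All difference quotients of $t\mapsto\mathbb E_{Q_0}u_t$ therefore lie in $[\sigma^2/2,L^2/2]$. This gives the Lipschitz bound. It also shows that $F$ is nonincreasing up to $\varepsilon/L$ and nondecreasing beyond $\varepsilon/\sigma_0$. Finally, $F(\varepsilon^2/\eta)\le F(t)+\eta/2$ for $t\ge\varepsilon^2/\eta$. □

Formula (3) turns the inner problem into a search over gradients. If a call at $y$ returns $p$, then the *score*

$$\psi(p):=p^\top z-\ell^*(p)+\tfrac t2\|p\|^2=\ell(y)+p^\top(z-y)+\tfrac t2\|p\|^2\tag{5}$$

is known. By convexity, the displacement $v=tp$ achieves at least this value in the inner problem.

Without noise, this search is hard. Let $A$ be the signed vertex–edge incidence matrix of a graph, $\ell(z)=\|Az\|_1$ and $Q_0=\delta_0$. Then

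$$\Phi_\varepsilon=\varepsilon\max_{s_i=\pm1}\|A^\top s\|=2\varepsilon\sqrt{\text{maximum cut size}}$$

at every radius. This standard example places the observation exactly where exponentially many affine pieces meet.

## 3. From a repriced subspace to the full robust value

A random $m$-dimensional subspace retains on average at most the share $\sqrt{m/d}$ of the robustness premium $\Phi_\varepsilon-\mathbb E_{Q_0}\ell$ of a linear loss. Enlarging the radius by $\sqrt{d/m}$ compensates for this. We show that the same compensation works for every convex Lipschitz loss around a smoothed law.

**Definition 3** (Repriced restriction)**.** Let $\Pi\in\mathbb R^{m\times d}$ have independent $N(0,1/m)$ entries. Given $\Pi$, put

$$\Phi^\Pi_\varepsilon=\sup\{\mathbb E\,\ell(Z+\Pi^\top U):\ Z\sim Q_0,\ \mathbb E\|U\|^2\le\varepsilon^2\},$$

where $U\in\mathbb R^m$ may have any joint law with $Z$.

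All transport now takes place in $\operatorname{range}\Pi^\top$, and the inner problems have $m$ variables. For $m\ll d$ we have $\|\Pi^\top U\|\approx\sqrt{d/m}\,\|U\|$. Unlike the restrictions in [1], the repriced set is therefore not contained in the original ball.

**Theorem 4** (Sharp finite-radius reduction)**.** *If $Q_0$ is $\tau$-smoothed, then for every radius and every $m\ge1$,*

$$\mathbb E_\Pi\big|\Phi_\varepsilon^\Pi-\Phi_\varepsilon\big|\le\frac{w\,\varepsilon^2}{2\tau m}+\frac{6L\varepsilon}{\sqrt m}.\tag{6}$$

*The constant $1/2$ cannot be decreased, even if $6$ is replaced by another constant.*

*Proof.* Let $\zeta\sim N(0,I_m)$. We first bound the underestimation. Take a coupling $(Z,Y)$ that is feasible for (1), and set $p=\nabla\ell(Y)$, $\rho=\|Y-Z\|$ and $U=\rho\,\Pi p/\|\Pi p\|$, with $U=0$ if $\Pi p=0$. Convexity gives

$$\ell(Z+\Pi^\top U)\ge\ell(Y)-\rho\,(\|p\|-\|\Pi p\|)_+.$$

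For fixed $p$, the norm $\|\Pi p\|$ has the law of $\|p\|\|\zeta\|/\sqrt m$, and

$$\mathbb E(1-\|\zeta\|/\sqrt m)_+\le\tfrac12\,\mathbb E\big|1-\|\zeta\|^2/m\big|\le1/\sqrt{2m}.$$

Letting the coupling approach optimality yields

$$\mathbb E_\Pi(\Phi_\varepsilon-\Phi^\Pi_\varepsilon)_+\le L\varepsilon/\sqrt{2m}.\tag{7}$$

For the other direction, fix $t,\mu>0$ and put $\lambda=1/t+\mu$. Weak duality gives

$$\Phi_\varepsilon^\Pi\le\tfrac\lambda2\varepsilon^2+\mathbb E_Z\sup_{p\in K,\,a\in\mathbb R^m}\{p^\top Z-\ell^*(p)+a^\top\Pi p-\tfrac\lambda2\|a\|^2\}.\tag{8}$$

We use the Sudakov–Fernique inequality with shifts [19]: of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. Compare $\sqrt m\,a^\top\Pi p$ with $\|a\|\xi^\top p+\|p\|\zeta^\top a$, where $\xi,\zeta,Z$ are independent. The increment variances of the second process exceed those of the first by

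$$(\|a\|\|p\|-\|a'\|\|p'\|)^2+2(\|a\|\|a'\|-a^\top a')(\|p\|\|p'\|-p^\top p')\ge0.$$

Write $s=\|a\|/\sqrt m$ and $\chi_1=(\|\zeta\|-\sqrt m)_+$. Then

$$\frac{\|p\|\zeta^\top a}{\sqrt m}\le\|a\|\|p\|+sL\chi_1\le\frac{\|a\|^2}{2t}+\frac t2\|p\|^2+sL\chi_1.$$

By (3), the expectation over $\Pi$ of the last term in (8) is thus at most

$$\mathbb E\sup_{s\ge0}\{u_t(Z+s\xi)+sL\chi_1-\tfrac12\mu ms^2\}.\tag{9}$$

Now write $Z=Z_0+\tau\xi_0$ and $c=\sqrt{\tau^2+s^2}$. For fixed $s$, the vectors $\xi_1=(\tau\xi_0+s\xi)/c$ and $\xi_2=(\tau\xi-s\xi_0)/c$ are independent and standard normal, and $\xi=(s\xi_1+\tau\xi_2)/c$. Let $p_s$ be a Borel subgradient of $u_t$ at $Z+s\xi=Z_0+c\xi_1$. It is independent of $\xi_2$, and

$$\xi^\top p_s\le\frac{sw}\tau+L\chi_2(s)+L\chi_3(s),$$

$$L\chi_2(s)=\Big(\max_{p\in K}\xi_1^\top p-w\Big)_+,\qquad L\chi_3(s)=(\xi_2^\top p_s)_+.$$

Gaussian concentration gives $\mathbb P(\chi_i>r)\le e^{-r^2/2}$ for $r\ge0$ and $i=1,2,3$. Choose $\mu m=w/\tau+3L\beta$ with $\beta>0$. Since $\xi^\top p_s$ is the derivative of $s\mapsto u_t(Z+s\xi)$ almost everywhere, (9) is at most

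$$\mathbb Eu_t(Z)+L\sum_{i=1}^3\int_0^\infty\mathbb E(\chi_i-\beta s)_+\,ds\le\mathbb Eu_t(Z)+\frac{3L}\beta.$$

Taking $\beta=\sqrt{2m}/\varepsilon$ and minimizing over $t$ gives

$$\mathbb E_\Pi\Phi^\Pi_\varepsilon\le\Phi_\varepsilon+\frac{w\varepsilon^2}{2\tau m}+\frac{6L\varepsilon}{\sqrt{2m}}.$$

Adding twice (7) proves (6), because $8/\sqrt2<6$.

For sharpness, take $\ell(z)=L\|z\|$, $Q_0=N(0,\tau^2I)$ and $w=L\,\mathbb E\|\xi\|$. Then $\Phi_\varepsilon\le\tau w+L\varepsilon$, and a constant $U$ of norm $\varepsilon$ gives

$$\mathbb E_\Pi\Phi_\varepsilon^\Pi-\Phi_\varepsilon\ge w\big(\sqrt{\tau^2+\varepsilon^2/m}-\tau\big)-L\varepsilon.$$

With $\varepsilon=\tau$, $m=\lfloor d^{1/4}\rfloor$ and $d\to\infty$, this is asymptotic to $w\varepsilon^2/(2\tau m)$, which dominates $L\varepsilon/\sqrt m$. □

The first term of (6) has the form of a curvature remainder with curvature $w/(\tau m)$. It is finite for nonsmooth losses and decreases as directions are added. Accuracy $\gamma L\varepsilon$ requires only $m=O(\gamma^{-1}\varepsilon\sqrt d/\tau+\gamma^{-2})$ directions. Since $\Pi$ does not depend on the loss, the same bound holds for the weighted average error over any list of candidates.

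## 4. Global optimization along a common subspace

Exhaustive search in the repriced subspace costs an amount exponential in a power of $1/\gamma$. We now remove this dependence. The key fact is that, at a noisy observation, the near-optimal transports form a set of low effective dimension at every scale.

Let $\varphi_s$ be the density of $N(0,s^2I_d)$. The Wills functional of a nonempty bounded set $S$ at scale $s$ is

$$\mathcal W_s(S)=\int\sup_{p\in S}\varphi_s(y-p)\,dy=\mathbb E\exp\sup_{p\in S}\Big\{\frac{\xi^\top p}s-\frac{\|p\|^2}{2s^2}\Big\}.\tag{10}$$

It is monotone and translation invariant. The McMullen–Vitale inequality [15, 16] states that $\mathcal W_s(S)\le e^{w(S)/s}$. A $\tau$-smoothed density $f$ is a mixture of translates of $\varphi_\tau$, so

$$\int\sup_{p\in K}f(y-p)\,dy\le\mathcal W_\tau(K)\le e^{w/\tau}.\tag{11}$$

For a convex function $u$, write

$$\partial_\alpha u(z)=\{p:\ u(z')\ge u(z)+p^\top(z'-z)-\alpha\ \text{ for all }z'\}.$$

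By (3), every $p$ whose score is at least $u_t(z)-\alpha$ belongs to $\partial_\alpha u_t(z)$.

**Lemma 5** (Few near-optimal transports)**.** *Let $u$ be convex with subgradients in $K$, and let $Z$ be $\tau$-smoothed. For all $\alpha,s>0$,*

$$\mathbb E\,\mathcal W_s(\partial_\alpha u(Z))\le\exp(w/\tau+\alpha/s^2).\tag{12}$$

*Consequently, for $H\ge1$, both of the following hold with probability at least $1-e^{w/\tau-H}$:*

*(i) Every nonempty $T\subseteq\partial_\alpha u(Z)$ that lies in a ball of radius $\sqrt{2\alpha}$ satisfies $w(T)\le3\sqrt{\alpha H}$.*

*(ii) Every subset of $\partial_\alpha u(Z)$ with pairwise distances at least $5\sqrt\alpha$ has at most $2e^{2H}$ points.*

*Proof.* We use Minty's parametrization of the subdifferential [20]. Let $P(y)$ minimize $u+\frac12\|\cdot-y\|^2$, so that $y-P(y)\in\partial u(P(y))\subseteq K$. For $p\in\partial_\alpha u(z)$, adding the two subgradient inequalities gives

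$$(y-P(y)-p)^\top(P(y)-z)\ge-\alpha.$$

The two factors sum to $y-z-p$. Hence $\|y-z-p\|^2\ge\|P(y)-z\|^2-2\alpha$, and

$$\sup_{p\in\partial_\alpha u(z)}\varphi_s(y-z-p)\le e^{\alpha/s^2}\varphi_s(P(y)-z).$$

Integrate over $y$, and then over $z$ against the density $f$ of $Z$:

$$\mathbb E\,\mathcal W_s(\partial_\alpha u(Z))\le e^{\alpha/s^2}\int(f*\varphi_s)(P(y))\,dy\le e^{\alpha/s^2}\int\sup_{p\in K}(f*\varphi_s)(y-p)\,dy.$$

Moving the supremum inside the convolution and applying (11) proves (12).

Take $s^2=\alpha/H$. By Markov's inequality, $\mathcal W_s(\partial_\alpha u(Z))\le e^{2H}$ with the stated probability. Assume this event.

For (i), translate the ball to the origin. Jensen's inequality in (10) gives $2H\ge w(T)/s-H$, which is the claim.

For (ii), suppose there were $M=\lfloor2e^{2H}\rfloor+1$ such points. Nonnegative numbers satisfy $\max_ib_i\ge\sum_ib_i-\sum_{i<j}\sqrt{b_ib_j}$, and

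$$\int\sqrt{\varphi_s(y-p)\varphi_s(y-p')}\,dy=e^{-\|p-p'\|^2/(8s^2)}\le e^{-3H}$$

for any two of the points. Their Wills functional would be at least $M-\binom M2e^{-3H}\ge M(1-e^{-H})>e^{2H}$, a contradiction. □

Passing from the Wills functional to local widths and packings is the elementary direction of Mourtada's characterization [17]. The estimate (12) is what makes the resulting bounds independent of the scale $\alpha$. Part (i) will allow a random subspace to improve any good transport. Part (ii) will limit how many competing transports must be kept.

**Definition 6** (Subspace search)**.** The inputs are $z,t,\Pi$, a parameter $H\ge1$ and a number of rounds $J$. Replace $(\ell,K,L,w)$ by $(t\ell,tK,tL,tw)$, so that $t=1$. Put

$$\theta=\tfrac1{600},\qquad\mathcal A=\{a\in(\theta/\sqrt m)\,\mathbb Z^m:\|a\|\le3\},\qquad r_j=2^{1-j}L.$$

Start with $\mathcal P_0=\{\nabla\ell(z)\}$. For $j=0,\dots,J-1$:

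1. Call the oracle at $z+p+r_j\Pi^\top a$ for all $p\in\mathcal P_j$ and $a\in\mathcal A$. Score the returned gradients by (5).
2. Discard those whose score is more than $3\theta r_j^2$ below the best score of this round.
3. Greedily select a maximal subset $\mathcal P_{j+1}$ of the rest with pairwise distances at least $r_j/2$. Stop early if $|\mathcal P_{j+1}|>2e^{2H}$.

Return the gradient with the best score seen as the displacement $v$.

Each round thus searches a current gradient plus $m$ shared directions. The subspace never changes.

**Theorem 7** (Global solution of the inner problem)**.** *There is an absolute constant $C_0$ with the following property. Let $Z$ be $\tau$-smoothed and independent of $\Pi$. Let $t>0$, $J\ge1$, $0<\delta<1$, and*

$$H\ge tw/\tau+\log(4J/\delta),\qquad m=\lceil C_0H\rceil.$$

*The search at $Z$ uses work at most $d\,e^{CH}$. With probability at least $1-\delta$, its output satisfies*

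$$\ell(Z+v)-\frac{\|v\|^2}{2t}\ge u_t(Z)-4^{1-J}tL^2.\tag{13}$$

*In every case, $\|v\|\le tL$ and the left side is at least $\ell(Z)$.*

*Proof.* The normalization multiplies the inner objective by $t$, so we may assume $t=1$ and write $u=u_1$. The last assertion holds because $v\in K$ and the initial score is at least $\ell(Z)$. A volume comparison gives $|\mathcal A|\le C^m$. Together with the stopping rule and $J\le e^H$, this bounds the work.

Condition on $Z=z$, and let $p_*$ maximize the score. Although the score is not concave, the function

$$D(h):=\psi(p_*)-\psi(p_*+h)+\tfrac12\|h\|^2=\ell^*(p_*+h)-\ell^*(p_*)-(z+p_*)^\top h\tag{14}$$

is convex. It satisfies $D(0)=0$ and $D(h)\ge\|h\|^2/2$. The set $T_r=\{h:D(h)\le r^2\}$ is therefore convex, contains $0$ and lies in the ball of radius $\sqrt2r$. Moreover, $p_*+T_r\subseteq\partial_{r^2}u(z)$.

*The good event.* For each $r=r_j$ with $j<J$, apply Lemma 5 with $\alpha=r^2$ and with $\alpha=r^2/100$. The first application gives $w(T_r)\le3r\sqrt H$.

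The matrix deviation inequality [21] states that, for a fixed bounded set $T\ni0$, with probability at least $1-2e^{-H}$,

$$\sup_{h\in T}\big|\|\Pi h\|-\|h\|\big|\le\frac C{\sqrt m}\Big(w(T)+\sqrt H\sup_{h\in T}\|h\|\Big).$$

Apply it to $T=T_r+T_r-T_r$, which does not depend on $\Pi$. This set has width at most $9r\sqrt H$ and radius at most $5r$. If $C_0$ is large enough, polarization gives

$$|(\Pi h)^\top\Pi h'-h^\top h'|\le\theta r^2,\qquad\|\Pi h\|\le2r\qquad(h,h'\in T_r).\tag{15}$$

The total failure probability over all rounds is at most $4Je^{w/\tau-H}\le\delta$. Assume that no failure occurs.

*The invariant.* We show by induction that the search does not stop early and that $\mathcal P_j$ meets $p_*+T_{r_j}$. The initial gradient has score at least $u(z)-L^2/2$ and distance at most $2L$ from $p_*$. By (14), the claim holds for $j=0$.

Let $r=r_j$, and suppose $p_*+h_0\in\mathcal P_j$ with $h_0\in T_r$. Since $\|\Pi h_0\|\le2r$, there is $a\in\mathcal A$ for which $e=ra+\Pi h_0$ has norm at most $\theta r$. The corresponding call is made at

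$$y=z+p_*+b,\qquad b=(I-\Pi^\top\Pi)h_0+\Pi^\top e.$$

The vector $b$ may be long, but (15) gives

$$b^\top h\le3\theta r^2\qquad(h\in T_r).\tag{16}$$

The returned gradient $p_*+h_1$ maximizes $p^\top y-\ell^*(p)$. Comparing it with $p_*$ yields $D(h_1)\le b^\top h_1$. If $D(h_1)>r^2$, then $h=r^2h_1/D(h_1)$ would lie in $T_r$ by convexity and satisfy $b^\top h\ge r^2$, contrary to (16). Hence $h_1\in T_r$, and (16) gives

$$D(h_1)\le3\theta r^2,\qquad\|h_1\|\le\sqrt{6\theta}\,r=r/10.$$

This gradient has score at least $u(z)-3\theta r^2$, so it survives step 2. Every survivor then has score at least $u(z)-r^2/100$. Lemma 5(ii) with $\alpha=r^2/100$ shows that $|\mathcal P_{j+1}|\le2e^{2H}$.

By maximality, some $p_*+h_2\in\mathcal P_{j+1}$ satisfies $\|h_2-h_1\|\le r/2$. Formula (14) gives

$$D(h_2)\le\frac{r^2}{100}+\frac12\Big(\frac{3r}5\Big)^2<\frac{r^2}4=r_{j+1}^2.$$

This completes the induction. The best final score is at least $u(z)-r_J^2$, which proves (13). □

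The work is polynomial in $J$, that is, in the number of correct digits. The noise model enters only through (11). For any lower semicontinuous density $f$, the theorem therefore holds with $tw/\tau$ replaced by $\log\int\sup_{p\in tK}f(y-p)\,dy$. This quantity is at most $\beta tL$ when $\log f$ is $\beta$-Lipschitz.

We next pass from inner problems to robust values. Fix weights $q_1,\dots,q_k$ and consider either of the nominal laws

$$\text{(a)}\quad Q_0=\sum_jq_j\delta_{Z_j},\qquad\qquad\text{(b)}\quad Q_0=\sum_jq_jN(z_j,\tau^2I).\tag{17}$$

In (a), each observation $Z_j$ is $\tau$-smoothed, and the robust problem is posed around the realized empirical law. In (b), the centers are arbitrary.

**Corollary 8** (Robust values from one subspace)**.** *Fix $N$ candidate losses with common bounds $L,w$, and parameters $0\le\sigma_0\le L$, $0<\eta\le\varepsilon L$ and $0<\delta<1$. Put*

$$\kappa=\frac{\varepsilon w}\tau\min\Big\{\frac1{\sigma_0},\frac\varepsilon\eta\Big\},\qquad B=\frac{2dkNL(\varepsilon+\tau)}{\eta\delta}.\tag{18}$$

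*For either law in (17), an algorithm with work $e^{C\kappa}B^C$ and one common subspace of dimension $O(\kappa+\log B)$ has the following guarantee. With probability at least $1-\delta$, it estimates $\Phi_\varepsilon$ within $\eta$ for every candidate with $\sigma\ge\sigma_0$. In case (a), the probability includes the observations.*

*Proof.* Note that $\kappa=\bar tw/\tau$ and $\bar tL^2\le(\varepsilon L)^2/\eta$. Place a grid of spacing at most $\eta/(4L^2)$ on the interval $I$ of (4), using at most $B^C$ points. By Proposition 2, the minimum of $F$ over the grid is within $5\eta/8$ of $\Phi_\varepsilon$.

In case (a), run the search for every candidate, observation and grid point, always with the same $\Pi$. Choose $J=O(\log B)$ so that the error in (13) is at most $\eta/8$. The candidates and the grid are fixed before the noise is drawn. A union bound therefore makes all runs succeed with probability at least $1-\delta/2$, for some $H=\kappa+O(\log B)$.

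In case (b), compute $\sum_jq_j\ell(z_j)$ directly. Estimate the mean of $u_t(z_j+\tau\xi)-\ell(z_j)$ by sampling $(j,\xi)$. This variable is bounded in absolute value by $\bar tL^2/2+L\tau\|\xi\|$. By Chebyshev's inequality, $B^C$ samples give error at most $\eta/4$ for all candidates and grid points, with probability at least $1-\delta/2$. Each sampled point is $\tau$-smoothed, so its inner problems are solved as in case (a). The three errors sum to at most $\eta$. □

For convex losses the premium is at least $\varepsilon\sigma$. If $\sigma_0>0$, taking $\eta=\gamma\varepsilon\sigma_0$ therefore gives an error of at most the fraction $\gamma$ of the premium. The exponent $\kappa=\varepsilon w/(\sigma_0\tau)$ does not depend on $\gamma\in(0,1]$. If no gradient bound is available, $\sigma_0=0$ gives accuracy $\gamma\varepsilon L$ with $\kappa=\varepsilon w/(\gamma L\tau)$.

## 5. Comparison with arbitrary oracle methods

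The subspace in Corollary 8 is chosen without looking at the loss. We now compare it with methods that may select every query adaptively, including those that learn their directions from gradients. None of them improves the order of the exponent.

**Theorem 9** (Matching lower bound)**.** *Let $d\ge6$ and $\varepsilon\le R\le\tau\sqrt d$. On $\mathbb R^{d+1}$ there are a law of type (b) with at most two components and a family of convex $L$-Lipschitz losses with $\sigma\ge L\varepsilon/(2R)$ for which the following holds. Any randomized algorithm that estimates $\Phi_\varepsilon$ within $L\varepsilon^2/(40R)$, with probability at least $2/3$ for each loss and its oracle, needs at least*

$$\frac1{20}\exp\Big(\frac{R\sqrt d}{40\tau}\Big)$$

*calls in the worst case.*

*Proof.* By scaling, assume $\tau=1$ and $L=\sqrt2$. Put $\pi=\varepsilon^2/R^2$ and $b=R/(8\sqrt d)\le1/8$. The nominal vector is $(Y,\xi_0\pm\Delta)$, where $(Y,\xi_0)$ is standard normal in $\mathbb R^d\times\mathbb R$. The independent sign is positive with probability $\pi$, and $\Delta$ is large.

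For $a$ uniform on the unit sphere of $\mathbb R^d$, let $c(r)$ be the probability that its first coordinate is at least $r$. Draw $M=\lceil4/c(\frac12-b)\rceil$ independent copies $a_i$, and define

$$\ell_0(y,y_0)=\big(\tfrac12\|y\|+y_0\big)_+,\qquad\ell_1(y,y_0)=\max\Big\{\ell_0(y,y_0),\ \max_ia_i^\top y+y_0\Big\}.$$

Both losses are convex and $\sqrt2$-Lipschitz. Their derivative in $y_0$ equals one whenever $y_0>0$, so $\sigma^2\ge\pi/2$, as required. Wherever $\ell_1=\ell_0$, let the oracle of $\ell_1$ return the answer for $\ell_0$. This answer is valid because $\ell_1\ge\ell_0$.

*The values differ.* Put $v_0=\pi(\frac12\mathbb E\|Y\|+\Delta+\frac{\sqrt5}2R)$. For a feasible transport of length $\rho$, let $X=\frac12\|Y\|+\xi_0+\frac{\sqrt5}2\rho$. After transport, $\ell_0$ is at most $(X\pm\Delta)_+$, and

$$(X+\Delta)_+\le X+\Delta+\frac{X^2}{4\Delta},\qquad(X-\Delta)_+\le\frac{X^2}{4\Delta}.$$

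The moment $\mathbb EX^2$ is bounded independently of $\Delta$ and of the transport. The integral of $\rho$ over the positive component is at most $\varepsilon\sqrt\pi=\pi R$. Hence $\Phi_\varepsilon(\ell_0)\le v_0+O(1/\Delta)$.

Let $\Gamma=\{y:\max_ia_i^\top y\ge(\frac12-b)\|y\|\}$. A fixed point misses this cone with probability at most $e^{-4}$. With probability at least $1-2e^{-4}>0.96$, the cone therefore has Gaussian measure at least $1/2$. Assume this event.

Move only the positive component, by distance $R$. If $Y\in\Gamma$, move along $(a_i,1)$ for a maximizing index $i$. Otherwise move along $(Y/(2\|Y\|),1)$. This transport is feasible. Since $\|Y\|$ is independent of the event $Y\in\Gamma$ and $b\,\mathbb E\|Y\|\le R/8$,

$$\Phi_\varepsilon(\ell_1)\ge v_0+\frac{\pi R}2\Big(\sqrt2-\frac{\sqrt5}2-\frac18\Big)>v_0+0.085\,\frac{\varepsilon^2}R.$$

For large $\Delta$, the two values differ by more than $\varepsilon^2/(12R)$. This exceeds twice the permitted error.

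*The oracles rarely differ.* A coordinate of $a$ has density proportional to $(1-r^2)^{(d-3)/2}$. For $\frac12\le r\le1$,

$$\frac{1-r^2}{1-(r-b)^2}\le1-b+b^2\le e^{-7b/8}.$$

Since $(d-3)/2\ge d/4$, integration gives $c(\frac12)\le e^{-R\sqrt d/40}c(\frac12-b)$. At a fixed query, the two oracles thus differ with probability at most $Mc(\frac12)\le5e^{-R\sqrt d/40}$.

Run an algorithm with at most $n$ calls on both losses, using the same random seed. Its queries for $\ell_0$ are independent of the $a_i$. The outputs therefore differ with probability at most $5ne^{-R\sqrt d/40}$. They must differ when both are accurate and the values are separated, which has probability at least $1-\frac23-0.04>\frac14$. This proves the bound. □

Let $\varepsilon\le\tau\sqrt d$, $\sigma_0\le L/2$ and $\eta\le\varepsilon L/40$, and take $w=L\sqrt{d+1}$ in (18). The choice

$$R=\min\{L\varepsilon/(2\sigma_0),\ L\varepsilon^2/(40\eta),\ \tau\sqrt d\}$$

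gives the lower bound $\frac1{20}e^{\Omega(\min\{\kappa,d\})}$. For $\kappa\le d$, the exponent of Corollary 8 is thus optimal up to a constant factor, simultaneously in the radius, dimension, noise, gradient size and accuracy. In particular, for fixed $\sigma_0/L\in(0,\frac12]$ and in this range of radii, a fully polynomial oracle scheme exists exactly when $\varepsilon=O(\tau\log d/\sqrt d)$.

## 6. Decision guarantees and a two-stage example

This section turns the value guarantees into decisions. For a finite menu whose candidates satisfy $\sigma\ge\sigma_0$, the smallest estimate from Corollary 8 identifies a candidate with regret at most $2\eta$. For a continuous decision set, we combine the search with a stochastic subgradient method.

Let $\mathcal X\subset\mathbb R^n$ be compact and convex, and count a Euclidean projection onto it as one operation. Suppose that every $\ell_x$ satisfies Definition 1 with common bounds $L,w$. Suppose also that $x\mapsto\ell_x(z)$ is convex, with available subgradients of norm at most $G$.

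**Proposition 10** (Global robust decision)**.** *Let $Q_0$ be of type (b) and $0<\eta\le\varepsilon L$. Suppose $\sigma\ge\sigma_0\ge0$ at some minimizer of $\Phi_\varepsilon$ over $\mathcal X$. With $\kappa$ as in (18), one can compute a random $\hat x\in\mathcal X$ satisfying*

$$\mathbb E\,\Phi_\varepsilon(\hat x)-\min_{\mathcal X}\Phi_\varepsilon\le\eta$$

*with work $e^{C\kappa}$ times a polynomial in $d$, $k$, $n$ and $(\varepsilon L+G\operatorname{diam}\mathcal X)/\eta$.*

*Proof.* Let $\Psi(x,\lambda)$ be the value $F(1/\lambda)$ for the loss $\ell_x$. By (2), it is jointly convex on $\mathcal X\times[1/\bar t,L/\varepsilon]$, and $\Psi(x,\lambda)\ge\Phi_\varepsilon(x)$. Proposition 2 gives $\min\Psi\le\min\Phi_\varepsilon+\eta/2$.

At an iterate $(x,\lambda)$, draw fresh $Z\sim Q_0$ and $\Pi$, and run the search with $t=1/\lambda$. Its output $v$ defines the convex function

$$\widehat\Psi(x',\lambda')=\ell_{x'}(Z+v)+\tfrac12\lambda'(\varepsilon^2-\|v\|^2).$$

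Conditionally on the past, $\mathbb E\widehat\Psi\le\Psi$ everywhere. At the current iterate, Theorem 7 gives $\mathbb E\widehat\Psi\ge\Psi-(4^{1-J}+\delta/2)\bar tL^2$. Choose $J$ and $\delta$ so that this deficit is at most $\eta/4$.

Measure $x$ in units of $\operatorname{diam}\mathcal X$ and $\lambda$ in units of $L/\varepsilon$. Since $\|v\|\le\bar tL$, the subgradients of $\widehat\Psi$ then have norm at most $G'=G\operatorname{diam}\mathcal X+(\varepsilon L)^3/\eta^2$. Projected subgradient descent on $T$ successive convex functions has average regret at most $CG'/\sqrt T$ against every fixed point [22]. Choose $T=O((G'/\eta)^2)$ to make this at most $\eta/4$. Taking expectations and applying Jensen's inequality to the average iterate proves the claim. □

*Two-stage linear programs.* Consider

$$\ell_x(z)=c^\top x+\min\{b^\top y:\ y\ge0,\ A_0y\ge A_1z-A_2x\},$$

where the dual feasible set $\mathcal D=\{\nu\ge0:A_0^\top\nu\le b\}$ is nonempty and bounded. Here $K=A_1^\top\mathcal D$, and one linear program supplies the value and both subgradients. This class contains the maximum-cut example of Section 2. Its losses generally have exponentially many pieces and no finite curvature bound. Whenever $\varepsilon w/(\sigma_0\tau)=O(\log d)$, Corollary 8 and Proposition 10 solve the smoothed robust problem with polynomially many linear programs. At $\varepsilon=\tau$ and bounded $L/\sigma_0$, they need $e^{O(\sqrt d)}$ times polynomially many, whereas a grid search of one inner problem is exponential in $d$.

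## 7. Conclusions

A common transport subspace gives a provable computational benefit for Wasserstein problems that are NP-hard in the worst case. Noise in the observations takes the place of a curvature bound and makes the near-optimal transports low-dimensional at every scale. A repriced random subspace approximates the robust value at any radius. A recentered search along such a subspace reaches any accuracy with $e^{O(\kappa)}$ times polynomial work, and for $\kappa\le d$ no oracle method has an exponent of smaller order.

The absolute constants in our search are large, and we make no claim about its practical speed. The lower bound concerns oracle access and does not exclude faster methods for explicitly given recourse problems. For a single realized empirical law, our guarantee covers finite menus fixed in advance, while continuous decisions are covered for the mixture law. Support constraints and nonconvex losses remain open.
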